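# Optimal Gaussian Process Regression for Compositional Functions via Product Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Compositions of low dimensional Hölder functions are a standard model for explaining why depth helps in regression. Fast rates are known on these classes for deep networks and deep Gaussian processes. The best rate available to an ordinary Gaussian process (GP) has remained open. We determine it for every directed acyclic graph and every assignment of smoothness to its gates. Up to logarithms, the smallest worst case squared error of any GP prior, and of any linear estimator, is $n^{-2s/(2s+1)}$ with $s=\min_v\beta_v/d_v$. Here $\beta_v$ is the smoothness of gate $v$, and $d_v$ is an explicit weighted count of the inputs that reach it. The bounds match up to constants when a single gate attains the minimum. The same exponent gives the Kolmogorov widths of the class. We also show that a product Matérn kernel attains this rate, up to logarithms, without knowledge of the graph. Hence ordinary GPs are minimax optimal on many compositional classes that are not additive. For trees whose gates have smoothness at least one, we characterise these classes.

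## 1 Introduction

Many functions of $D$ variables are built from simple parts, each of which combines a few inputs or intermediate values. Deep networks learn such functions at a rate that depends on the number of arguments of each part and not on $D$ (Schmidt-Hieber, 2020; Kohler & Langer, 2021). So do deep GPs (Finocchio & Schmidt-Hieber, 2023). To know how much of this gain requires depth, we must know how well a single GP can do with the best possible kernel.

Giordano et al. (2022) showed that every centred GP prior is polynomially suboptimal on one such class, the Lipschitz generalised additive models with $D\ge3$. They noted that the best rate for linear estimators was unavailable even there. They also asked the broader question of which structures a GP can and cannot adapt to. We answer this question for compositional structure on an arbitrary graph.

There are two difficulties. **The first is to find the regularity that a fixed kernel can use.** The Hölder smoothness of a composition is limited by its roughest part, and rates based on it can be far from optimal. **The second is to find hard functions on a general graph.** Variables may be shared, and a rough gate increases the frequencies that later gates can produce.

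**Our contributions** are the following.

1. We decompose every compositional function into smooth pieces whose amplitude is controlled by the *product* of their coordinate frequencies.
2. We determine the exponent of the best GP, the best linear estimator and the best fixed feature space on every compositional class.
3. We show that a product Matérn kernel with one tuned scalar attains this exponent on all graphs at once. For trees with smoothness at least one, we determine when it is also the minimax exponent.

## 2 Related Work

Horowitz & Mammen (2007) studied additive models with an unknown link, and Poggio et al. (2017) studied approximation of compositions on graphs. Schmidt-Hieber (2020) and Kohler & Langer (2021) proved regression rates for deep networks. Finocchio & Schmidt-Hieber (2023) and Castillo & Randrianarisoa (2024) did so for deep GPs. All of these estimators are nonlinear in the responses.

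The closest work is that of Giordano et al. (2022). In the white noise model, they consider $h(\sum_i g_i(x_i))$ with Lipschitz $h$ and $g_i$. They show that every centred GP has worst case $L^2$ error of order at least $n^{-(2+D)/(4+4D)}$, and they improve this to $n^{-1/(2+D)}$ for wavelet priors. Linear estimators are also known to be suboptimal on spatially inhomogeneous classes (Donoho & Johnstone, 1998; Hayakawa & Suzuki, 2020) and on compositions with an affine map (Suzuki & Nitanda, 2021). For particular convolutional kernels, Cagnetta et al. (2023) find rates governed by the size of a receptive field. To our knowledge, no earlier work gives the optimal linear rate on a general compositional class. Table 1 lists some cases of our formula.

| Model | Best GP | Deep networks |
|---|---|---|
| Additive, groups of size $d$, smoothness $\alpha$ | $\alpha/d$ | $\alpha/d$ |
| $h(\sum_i g_i(x_i))$, $g_i\in C^\alpha$, $h\in C^\beta$ | $\min\{\alpha,\ \beta(\alpha\wedge1)/D\}$ | $\min\{\alpha(\beta\wedge1),\ \beta\}$ |
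| Binary tree, smoothness $\beta_l\ge1$ at height $l$ | $\min_l\beta_l/2^l$ | $\min_l\beta_l/2$ |
| Layered class (Section 5.3) | $\min_l\frac{\beta_l}{D_l}\prod_{j<l}(\beta_j\wedge1)$ | $\min_l\frac{\beta_l}{t_l}\prod_{j>l}(\beta_j\wedge1)$ |

*Table 1. The value of $s$ in the rate $n^{-2s/(2s+1)}$, ignoring logarithms. The first row is classical. The last column gives the upper bounds of Schmidt-Hieber (2020).*

Our proofs use several known ideas. Telescoping a nonlinear function along smoothed versions of its argument comes from paradifferential calculus (Meyer, 1981). Mixed smoothness, and the enlarged hyperbolic crosses that remove logarithms, are surveyed by Dũng et al. (2018). Lin (2000) proved nearly univariate regression rates for tensor product spaces. Our GP risk bound is a leave-one-out argument in the manner of Mourtada & Rosasco (2022). Orthogonal ridge sinusoids were used for lower bounds by Barron (1993). The new steps are to track one frequency per node through an arbitrary graph, and to construct functions that show this accounting is tight.

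Section 3 defines the problem. Section 4 gives the method and the theorems, and Section 5 works through examples. The proofs are in Appendices A and B.

## 3 Problem Statement & Set up

Let $\mathcal X=[0,1]^D$. We observe $\mathcal D_n=\{(x_p,y_p)\}_{p=1}^n$, where $y_p=f(x_p)+\epsilon_p$. The points $x_p\sim P$ and the errors $\epsilon_p\sim\mathcal N(0,\eta^2)$ are all independent, and $\eta>0$. We write $\|\cdot\|_P$ for the $L^2(P)$ norm and $\|\cdot\|_2$ for the Lebesgue $L^2$ norm.

For $0<\beta<\infty$, let $C^\beta(B)$ be the usual Hölder ball on $\mathbb R^t$. Its members have all partial derivatives of order at most $\lceil\beta\rceil-1$ bounded by $B$. Those of order exactly $\lceil\beta\rceil-1$ are Hölder with exponent $\beta-\lceil\beta\rceil+1$ and constant $B$.

**Structural assumption:** Let $G$ be a finite directed acyclic graph. Its sources are the *inputs* $1,\dots,D$, and its other nodes are *gates*. Gate $v$ has a set of parents $\mathrm{pa}(v)$ of size $t_v\ge1$. One gate $o$ is the output, and every other gate has a path to $o$. The nodes compute
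$$
F_i(x)=x_i,\qquad F_v(x)=g_v\big((F_u(x))_{u\in\mathrm{pa}(v)}\big),\qquad f=F_o .
$$
At a *Hölder gate*, $g_v$ is any member of $C^{\beta_v}(B)$. At an *affine gate*, $g_v$ is any affine function with coefficients in $[-B,B]$, and we put $\beta_v=\infty$. The set $V$ of Hölder gates is assumed nonempty. Let $\mathcal F$ be the class of all functions $f$ on $\mathcal X$ obtained in this way. It is uniformly bounded and closed under $f\mapsto-f$.

**Risk:** Following van der Vaart & van Zanten (2011), we measure a prior $\Pi$ by
$$
R_n(\Pi,f)=\mathbb E\int\|g-f\|_P^2\,\Pi(dg\mid\mathcal D_n).
$$
This bounds the risk of the posterior mean. By Markov's inequality, it also bounds the rate of posterior contraction.

A *linear estimator* has the form $\hat f=a_0+\sum_py_pa_p$, where $a_0,\dots,a_n\in L^2(P)$ may depend on the design points. Examples are GP posterior means and kernel ridge regression with any fixed kernel, including neural tangent kernels. Define
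$$
R_n^{\rm lin}=\inf_{\hat f\text{ linear}}\ \sup_{f\in\mathcal F}\mathbb E\|\hat f-f\|_P^2,\qquad
R_n^{\rm GP}=\inf_\Pi\ \sup_{f\in\mathcal F}R_n(\Pi,f).
$$
The second infimum is over all GP priors with paths in $L^2(P)$. Their mean and kernel may depend on $n$, $P$ and $\mathcal F$. Jensen's inequality gives $R_n^{\rm lin}\le R_n^{\rm GP}$.

The *Kolmogorov width* $W_N(\mathcal F,L^p)$ is the infimum, over subspaces of dimension at most $N$, of the largest $L^p$ distance from a member of $\mathcal F$ to the subspace.

Constants $c,C>0$ may depend on $G,\beta,B,\eta$ and may change from line to line. They never depend on $n$ or $f$.

Two direct approaches fall short. One could apply the theory of GPs on Hölder balls. But $h(\sum_ig_i(x_i))$ with $g_i\in C^\alpha$ may be only $\alpha$-smooth in every coordinate, however smooth $h$ is. That theory then gives at best $n^{-2\alpha/(2\alpha+D)}$. For the lower bound, one could use bumps with disjoint supports. But each bump has small $L^2$ norm, which weakens the bound. Our hard functions oscillate over the whole cube.

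## 4 Algorithm

The method is GP regression with a product kernel, followed by the selection of one scalar.

### 4.1 Inference with Product Kernels

The product Matérn kernel with smoothness $\nu>0$ is
$$
k_\nu(x,x')=\prod_{i=1}^D c_\nu\int_{\mathbb R}e^{\mathrm i\xi(x_i-x_i')}(1+\xi^2)^{-\nu-1/2}\,d\xi ,
$$
where $c_\nu$ is chosen so that $k_\nu(x,x)=1$. For any kernel $k$, let $K_n$ be its Gram matrix on the design, and let $\mathbf k(x)=(k(x,x_p))_{p\le n}$. Under the prior $\mathcal{GP}(0,k)$, the posterior mean and variance are
$$
\mu_n(x)=\mathbf k(x)^\top(K_n+\eta^2I)^{-1}Y,\qquad
\sigma_n^2(x)=k(x,x)-\mathbf k(x)^\top(K_n+\eta^2I)^{-1}\mathbf k(x).
$$

### 4.2 The Prod-GP Algorithm

> **Algorithm 1: Prod-GP.** Input: $\mathcal D_n$ and $\eta$.
> 1. For each $\nu\in\{j/\log n: j=1,\dots,\lceil\log^2n\rceil\}$, compute the posterior mean under $\mathcal{GP}(0,k_\nu)$ from the first $\lceil n/2\rceil$ observations.
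> 2. Clip each of these functions to $[-\log n,\log n]$.
> 3. Return the one with the smallest squared error on the remaining observations.

The algorithm uses none of $G$, $\beta$ or $B$. It solves $O(\log^2n)$ linear systems.

### 4.3 Main Theoretical Results

Our results are stated in terms of the following quantities.

**Definition 1 (Effective dimension).** For a gate $u$, let $\theta_u=1/(\beta_u\wedge1)$. The *weight* of a directed path is the product of $\theta_u$ over its interior nodes, so a single edge has weight $1$. Let $w(u,v)$ be the largest weight of a path from $u$ to $v$. Put $w(u,v)=0$ if $u=v$ or there is no such path. Define
$$
d_v=\sum_{i=1}^Dw(i,v),\qquad s=\min_{v\in V}\frac{\beta_v}{d_v}.
$$
A gate is *critical* if it attains this minimum. Let $q$ be the number of critical gates.

If all gates have smoothness at least one, $d_v$ is the number of inputs that reach $v$. Rougher gates inflate this count. For example, take $f=h(g(x_1,x_2),x_2,x_3)$ with $\beta_g=1/2$. Then $d_g=2$ and $d_h=2+2+1$, so $s=\min\{1/4,\beta_h/5\}$.

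Our first theorem describes the regularity of $\mathcal F$. For $m\in\mathbb N_0^V$, write $\langle m,\beta\rangle=\sum_{v\in V}m_v\beta_v$, and similarly for other vectors. For a multi-index $a$, write $\omega^a=\prod_i\omega_i^{a_i}$.

**Theorem 2 (Decomposition).** *There are vectors $\omega(m)\in[1,\infty)^D$, indexed by $m\in\mathbb N_0^V$ and determined by $G$ and $\beta$, with*
$$
\prod_{i=1}^D\omega_i(m)\le2^{\langle m,d\rangle},\tag{1}
$$
*such that the following holds. Every $f\in\mathcal F$ equals $\sum_mf_m$ on $\mathcal X$, where $f_m\in C_c^\infty((-1,2)^D)$ and, for every multi-index $a$,*
$$
\|\partial^af_m\|_\infty\le C_a\,2^{-\langle m,\beta\rangle}\,\omega(m)^a.\tag{2}
$$
*The constants $C_a$ do not depend on $m$ or $f$.*

Since $\beta_v\ge sd_v$, the amplitude of each piece is at most $C(\prod_i\omega_i)^{-s}$. This is the decay that a product kernel models. The proof, in Appendix B.1, removes gates one at a time, starting from the output. Each removal splits a piece into a geometric series and raises the frequencies of that gate's parents.

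Our second theorem identifies the best rate.

**Theorem 3 (The best GP).** *Suppose $P$ has a density bounded below by a positive constant, on which $c$ may also depend. For all $n,N\ge2$:*

1. *The risks satisfy*
$$
c\,n^{-\frac{2s}{2s+1}}\le R_n^{\rm lin}\le R_n^{\rm GP}\le C\,n^{-\frac{2s}{2s+1}}(\log n)^{2(q-1)}.
$$
2. *For every GP prior $\Pi$ there is an $f\in\mathcal F$ with*
$$
\mathbb E\,\Pi\big(g:\|g-f\|_P^2\ge c\,n^{-\frac{2s}{2s+1}}\ \big|\ \mathcal D_n\big)\ge1/96 .
$$
3. *The widths satisfy*
$$
cN^{-s}\le W_N(\mathcal F,L^2)\le W_N(\mathcal F,L^\infty)\le CN^{-s}(\log N)^{(q-1)(s+1)}.
$$

When $q=1$, the bounds match up to constants. When $q>1$, a logarithmic factor can be necessary (Remark 13). The upper bounds follow by approximating each $f_m$ with a trigonometric polynomial (Appendix B.2). For the lower bounds, we route every input to a critical gate along a heaviest path. For each $\Omega\ge1$, this gives about $\Omega^{d_v}$ functions of amplitude $\Omega^{-\beta_v}$ that correlate with distinct orthogonal sinusoids (Appendix B.3).

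The prior in Theorem 3 depends on the graph. The next theorem shows that knowing the graph is worth at most a logarithmic factor.

**Theorem 4 (One kernel family suffices).** *Let $\gamma=\max\{D-1,2q-2\}$. For every distribution $P$ on $\mathcal X$, every $\nu>0$ and every $n\ge2$,*
$$
\sup_{f\in\mathcal F}R_n(\mathcal{GP}(0,k_\nu),f)\le C_\nu\,n^{-\frac{2(\nu\wedge s)}{2\nu+1}}(\log n)^\gamma ,
$$
*where $C_\nu$ is bounded on compact subsets of $(0,\infty)$. For $n\ge3$, the output $\hat f$ of Prod-GP satisfies*
$$
\sup_{f\in\mathcal F}\mathbb E\|\hat f-f\|_P^2\le C\,n^{-\frac{2s}{2s+1}}(\log n)^\gamma .
$$

The proof is in Appendix B.4. Finally, we compare GPs with arbitrary estimators. Say that *GPs are minimax* on $\mathcal F$ if $R_n^{\rm GP}$ is within a power of $\log n$ of the minimax risk over all estimators.

**Corollary 5.** *Let $P$ be uniform.*

1. *If some critical gate has only inputs as parents, then GPs are minimax on $\mathcal F$.*
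2. *Suppose each node feeds at most one gate, and all $\beta_v\ge1$. Then GPs are minimax on $\mathcal F$ if and only if some critical gate has $d_v=t_v$. Otherwise every GP loses a power of $n$.*

### 4.4 Practical Considerations

**Choice of $\nu$:** The best value in Theorem 4 is $\nu=s$. It can be much smaller than the smoothness of every gate. If the graph is known, $s$ is found by a longest path computation.

**Dimension:** We treat the graph as fixed. The constants may grow quickly with its size, and the logarithmic power in Theorem 4 grows with $D$.

**Scope of the lower bounds:** Their proof conditions on the design. They therefore also hold for fixed designs and for kernels learned from unlabelled data. They do not cover kernels chosen using the responses.

## 5 Examples

In this section $P$ is uniform.

### 5.1 Additive Models with an Unknown Link

Let $f=h(\sum_ig_i(x_i))$, with $g_i$ of smoothness $\alpha$, $h$ of smoothness $\beta$, and $D\ge2$. The sum is an affine gate. We have $d_{g_i}=1$ and $d_h=D/(\alpha\wedge1)$, so
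$$
s=\min\{\alpha,\ \beta(\alpha\wedge1)/D\}.
$$
If $\beta\ge D\max\{\alpha,1\}$, the gates $g_i$ are critical. GPs are then minimax and attain the univariate rate. Otherwise, $s$ is strictly smaller than the deep network exponent in Table 1. So $\beta=D\max\{\alpha,1\}$ is the exact threshold.

The class of Giordano et al. (2022) is the point $\alpha=\beta=1$, where $s=1/D$. If we keep their Lipschitz components and give the link $D$ derivatives, a GP attains $n^{-2/3}$ up to logarithms.

### 5.2 Binary Trees

Let $G$ be a complete binary tree whose gates at height $l\ge1$ have smoothness $\beta_l\ge1$. Then $s=\min_l\beta_l/2^l$. By Corollary 5, GPs are minimax if and only if $\beta_l\ge2^{l-1}\beta_1$ for all $l$. If all gates have the same smoothness $\beta$, then $s=\beta/D$, which is the exponent of the full Hölder ball.

### 5.3 Layered Compositions

Consider the layered classes of Schmidt-Hieber (2020), with gates defined on all of Euclidean space. There are widths $p_0=D,p_1,\dots,p_{L+1}=1$. Layer $l\in\{0,\dots,L\}$ has $p_{l+1}$ gates of smoothness $\beta_l$. Each reads at most $t_l\le p_l$ nodes of the previous level. The wiring is unknown, so the class is a finite union of our classes.

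A set of $r$ gates in layer $j$ can read $\min\{p_j,rt_j\}$ distinct nodes and no more. So the largest number of inputs that can reach a gate in layer $l$ is
$$
D_l=\min\{p_0,\ p_1t_0,\ \dots,\ p_lt_0\cdots t_{l-1},\ t_0\cdots t_l\}.
$$
Every path from an input to that gate has weight $\prod_{j<l}(\beta_j\wedge1)^{-1}$. Applying Theorem 3 to the worst wiring and Theorem 4 to all wirings gives
$$
s=\min_l\frac{\beta_l}{D_l}\prod_{j<l}(\beta_j\wedge1).
$$
This differs from the deep network exponent in two ways. The receptive field $D_l$ replaces the fan-in $t_l$. Also, a layer is penalised for rough layers below it, whereas the deep network exponent penalises it for rough layers above it.

## 6 Conclusion

**Recommendations:** If a GP is to be used on a function thought to be compositional, our results favour a product Matérn kernel with tuned smoothness. No fixed kernel has a better worst case exponent, even one designed for the true graph.

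**Summary:** The number $s=\min_v\beta_v/d_v$ governs GP priors, linear estimators and fixed feature spaces on every compositional Hölder class.

**Future Work:** We have not determined the exact power of the logarithm when several gates are critical. It would also be useful to track the constants as the graph grows with $n$.

## A Some Auxiliary Material

### A.1 A Risk Bound for GP Regression

We write $k\preceq k'$ if $k'-k$ is positive semidefinite.

**Lemma 6.** *Let $k$ be a continuous kernel on $\mathcal X$ with $k(x,x)\le1$ and reproducing kernel Hilbert space $\mathcal H$. Suppose $k\preceq k_0+k_1$, where $k_0$ is a kernel of rank at most $N$ and $k_1$ is a kernel with $k_1(x,x)\le\tau$. Then for every $P$, every bounded $f$ and every $h\in\mathcal H$,*
$$
R_n(\mathcal{GP}(0,k),f)\le C_\eta\Big(\|f-h\|_\infty^2+\frac{\|h\|_{\mathcal H}^2+N}{n}+\tau\Big).
$$

*Proof.* Let $x_{n+1}\sim P$ be a fresh point. The risk equals $\mathbb E[(\mu_n-f)^2(x_{n+1})+\sigma_n^2(x_{n+1})]$. With $\alpha=(K_n+\eta^2I)^{-1}\mathbf k(x)$, we have
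$$
\sigma_n^2(x)=\Big\|k(x,\cdot)-\sum_p\alpha_pk(x_p,\cdot)\Big\|_{\mathcal H}^2+\eta^2\|\alpha\|^2 .
$$
Given the design, the variance of $\mu_n(x)$ is $\eta^2\|\alpha\|^2$, which is therefore at most $\sigma_n^2(x)$.

Let $K$ be the Gram matrix of all $n+1$ points. Put $\Delta=K+\eta^2I$ and $z=(f(x_p))_{p\le n+1}$. Let $r_p$ be $z_p$ minus the posterior mean at $x_p$ computed from the other $n$ entries of $z$. Let $\sigma_{-p}^2\le1$ be the corresponding posterior variance. By exchangeability,
$$
R_n\le\frac1{n+1}\,\mathbb E\sum_p\big(r_p^2+2\sigma_{-p}^2\big).\tag{3}
$$
Block inversion gives $(\Delta^{-1})_{pp}=1/(\eta^2+\sigma_{-p}^2)$ and $r_p=(\eta^2+\sigma_{-p}^2)(\Delta^{-1}z)_p$.

The vector $\mathbf h=(h(x_p))_p$ satisfies $\mathbf h\mathbf h^\top\preceq\|h\|_{\mathcal H}^2K$, so $\mathbf h^\top\Delta^{-1}\mathbf h\le\|h\|_{\mathcal H}^2$. Using also $\Delta\succeq\eta^2I$, we obtain
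$$
\sum_pr_p^2\le C_\eta\,z^\top\Delta^{-1}z\le C_\eta\big(\|h\|_{\mathcal H}^2+(n+1)\|f-h\|_\infty^2\big).
$$

Next, $(K\Delta^{-1})_{pp}=\sigma_{-p}^2/(\eta^2+\sigma_{-p}^2)$, so $\sum_p\sigma_{-p}^2\le(1+\eta^2)\operatorname{tr}(K\Delta^{-1})$. This trace equals $n+1-\eta^2\operatorname{tr}\Delta^{-1}$, which increases with $K$ in the semidefinite order. Let $K^{(0)}$ and $K^{(1)}$ be the Gram matrices of $k_0$ and $k_1$. Replacing $K$ by their sum gives
$$
\operatorname{tr}(K\Delta^{-1})\le\operatorname{tr}\big(K^{(0)}(K^{(0)}+\eta^2I)^{-1}\big)+\eta^{-2}\operatorname{tr}K^{(1)}\le N+\eta^{-2}(n+1)\tau .
$$
Substituting these bounds in (3) proves the lemma. ∎

### A.2 Selection and Counting

The next lemma is a standard oracle inequality. We include its short proof.

**Lemma 7.** *Let $f,g_1,\dots,g_M$ be fixed functions bounded by $b$. Let $\hat g$ minimise the squared error on $\mathcal D_n$ among the $g_j$. Then*
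$$
\mathbb E\|\hat g-f\|_P^2\le2\min_j\|g_j-f\|_P^2+\frac{(16\eta^2+8b^2)\log M}{n}.
$$

*Proof.* Put $u_j=g_j-f$ and $Z_j=\sum_p(u_j(x_p)^2-2\epsilon_pu_j(x_p))$. The selected index $\hat\jmath$ minimises $Z_j$. Let $\lambda=1/(8\eta^2+4b^2)$. Integrating over the noise, and using $e^{-t}\le1-2t/3$ on $[0,3/4]$, we get
$$
\mathbb Ee^{-\lambda(u_j^2-2\epsilon u_j)}\le\mathbb Ee^{-3\lambda u_j^2/4}\le1-\lambda\|u_j\|_P^2/2 .
$$
Thus $\mathbb E\exp(\lambda(n\|u_j\|_P^2/2-Z_j))\le1$ for each $j$. By Jensen's inequality,
$$
\mathbb E\big[n\|u_{\hat\jmath}\|_P^2/2-Z_{\hat\jmath}\big]\le\lambda^{-1}\log M.
$$
Finally, $\mathbb EZ_{\hat\jmath}\le\min_j\mathbb EZ_j=n\min_j\|u_j\|_P^2$. ∎

**Lemma 8.** *Let $u\in[1,\infty)^V$, and let $\delta\in[0,\infty)^V$ vanish exactly at the critical gates. There is a constant $C$, depending on $\delta$, such that for every integer $\ell\ge0$,*
$$
\sum_{m:\ \ell\le\langle m,u\rangle<\ell+1}2^{-\langle m,\delta\rangle}\le C(\ell+1)^{q-1}.
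$$

*Proof.* Fix the noncritical coordinates of $m$. Each of the first $q-1$ critical coordinates has at most $\ell+1$ possible values. Given these, the last has at most one. The sum over the noncritical coordinates is a product of convergent geometric series. ∎

## B Proofs of Results in Section 4.3

Fix $\chi\in C_c^\infty((-1,2)^D)$ with $\chi=1$ on $\mathcal X$. Products and quotients of vectors are taken coordinatewise, and $\xi\cdot x$ denotes the inner product.

### B.1 Decomposing a Compositional Function

Let $U$ be a finite set. Say that a smooth $\Phi:\mathbb R^U\to\mathbb R$ has *type* $(A,\omega)$, where $A>0$ and $\omega\in[1,\infty)^U$, if
$$
\|\partial^a\Phi\|_\infty\le C_aA\,\omega^a\quad\text{for all }a.
$$
We call the $C_a$ its *type constants*.

**Lemma 9 (Removing one gate).** *Let $\Phi(y,z)$, with $y\in\mathbb R^U$ and $z\in\mathbb R$, have type $(A,(\omega,\zeta))$. Let $g\in C^\beta(B)$ be a function of $y_S$, where $S\subseteq U$. Put $\theta=1/(\beta\wedge1)$ and $\lambda_j=2^j\zeta^\theta$. Then*
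$$
\Phi(y,g(y_S))=\sum_{j\ge0}\Psi_j(y),
$$
*where $\Psi_j$ has type $(2^{-j\beta}A,\omega^{(j)})$. Here $\omega^{(j)}_u=\max\{\omega_u,\lambda_j\}$ for $u\in S$, and $\omega_u^{(j)}=\omega_u$ otherwise. The new type constants depend only on the old ones and on $\beta,B,|U|$.*

*If instead $g$ is affine with coefficients in $[-B,B]$, then $\Phi(y,g(y_S))$ itself has type $(A,\omega^{(0)})$, with $\theta=1$.*

*Proof.* Choose $\psi\in C_c^\infty(\mathbb R^S)$ with integral $1$ and vanishing moments of orders $1,\dots,\lceil\beta\rceil-1$. Let $\psi_\lambda=\lambda^{|S|}\psi(\lambda\,\cdot)$ and $g_\lambda=g*\psi_\lambda$. Then $g_\lambda\to g$ uniformly as $\lambda\to\infty$. Moreover,
$$
\|\partial^ag_\lambda\|_\infty\le C_a\lambda^{|a|-1/\theta}\qquad(|a|\ge1),\tag{4}
$$
$$
\|\partial^a(g_{2\lambda}-g_\lambda)\|_\infty\le C_a\lambda^{|a|-\beta}\qquad(|a|\ge0).\tag{5}
$$
For (4), use $\int\partial^a\psi=0$ and $|g(y)-g(y')|\le C|y-y'|^{1/\theta}$. For (5), note that $\partial^a(\psi_2-\psi)$ integrates to zero against polynomials of degree at most $\lceil\beta\rceil-1$. We may therefore subtract the Taylor polynomial of $g$, whose remainder is at most $C|y-y'|^\beta$.

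Define
$$
\Psi_0=\Phi(y,g_{\lambda_0}),\qquad\Psi_j=\Phi(y,g_{\lambda_j})-\Phi(y,g_{\lambda_{j-1}})\quad(j\ge1).
$$
The series telescopes to $\Phi(y,g)$. Fix $j$, and rescale by setting
$$
\tilde\Phi(y,z)=A^{-1}\Phi(y/\omega^{(j)},z/\zeta),\qquad
H_l(y)=\zeta\,g_{\lambda_l}\big((y/\omega^{(j)})_S\big)\quad(l\le j).
$$
All derivatives of $\tilde\Phi$ are bounded by constants, because $\omega^{(j)}\ge\omega$. By (4), the derivatives of $H_l$ of order at least one are bounded by $C_a\zeta\lambda_l^{-1/\theta}\le C_a$.

For $j=0$, the chain rule now bounds every derivative of $A^{-1}\Psi_0(y/\omega^{(0)})=\tilde\Phi(y,H_0(y))$ by a constant. This is the claim for $\Psi_0$.

For $j\ge1$, put $E=H_j-H_{j-1}$. By (5), $E$ and all its derivatives are bounded by
$$
C_a\zeta\lambda_{j-1}^{-\beta}=C_a2^{-(j-1)\beta}\zeta^{1-\theta\beta}\le C_a'2^{-j\beta},
$$
since $\theta\beta\ge1$ and $\zeta\ge1$. We also have
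$$
A^{-1}\Psi_j(y/\omega^{(j)})=E(y)\int_0^1\partial_z\tilde\Phi\big(y,H_{j-1}(y)+tE(y)\big)\,dt .
$$
By the chain rule, the integral and all its derivatives are bounded by constants. Leibniz's rule then bounds every derivative of the left side by $C_a2^{-j\beta}$. Undoing the rescaling proves the claim for $\Psi_j$.

If $g$ is affine, use the argument for $j=0$ with $g$ in place of $g_{\lambda_0}$. The first derivatives of $H_0$ are at most $B$, and the higher ones vanish. ∎

#### Proof of Theorem 2

Set $m_v=0$ at affine gates. In reverse topological order, define for nodes $u$ and gates $v$
$$
\omega_u=\max\big(\{1\}\cup\{\lambda_v:u\in\mathrm{pa}(v)\}\big),\qquad\lambda_v=2^{m_v}\omega_v^{\theta_v}.\tag{6}
$$
We claim that $\log_2\omega_u\le\sum_vm_vw(u,v)$. This is clear if $u$ feeds no gate. If $u\in\mathrm{pa}(v)$, induction gives
$$
\log_2\lambda_v\le m_v+\sum_{v'\ne v}m_{v'}\theta_vw(v,v')\le\sum_{v'}m_{v'}w(u,v'),
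$$
because $w(u,v)\ge1$ and $w(u,v')\ge\theta_vw(v,v')$. This proves the claim. Summing it over the inputs gives (1).

Now introduce one variable $y_u$ for each node. Let $\varphi_0\in C_c^\infty(\mathbb R)$ equal the identity on an interval containing the range of every member of $\mathcal F$. The function $\Phi(y)=\varphi_0(y_o)$ has type $(1,\mathbf 1)$, and $f(x)=\Phi((F_u(x))_u)$ on $\mathcal X$.

Remove the gates in reverse topological order. To remove $v$, substitute $y_v=g_v(y_{\mathrm{pa}(v)})$ in every current piece, apply Lemma 9, and call the new summation index $m_v$. All gates fed by $v$ have already been removed, so the frequency of $y_v$ at this point is the number $\omega_v$ in (6). The removal raises the frequency of each parent to at least $\lambda_v$. If $v\in V$, it also multiplies the amplitude by $2^{-m_v\beta_v}$.

After all removals, we have functions of the inputs of type $(2^{-\langle m,\beta\rangle},\omega(m))$. Each has passed through Lemma 9 once per gate, so the type constants are uniform in $m$ and $f$. The iterated series converges absolutely, and its sum is $f$ on $\mathcal X$. Finally, multiply each piece by $\chi$. This preserves its type because $\omega_i(m)\ge1$. ∎

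### B.2 Upper Bounds in Theorem 3

**Lemma 10.** *For each integer $L\ge1$ there is a set $J=-J\subset\mathbb Z^D$ with $|J|\le C2^LL^{q-1}$ and the following property. For every $f\in\mathcal F$ there is a real trigonometric polynomial $h(x)=\sum_{j\in J}h_je^{\mathrm ij\cdot x}$ with*
$$
\sup_{\mathcal X}|f-h|\le C2^{-sL}L^{q-1},\qquad\sup_{\mathbb R^D}|h|\le C .
$$

*Proof.* Put $\delta=(\beta/s-d)/2$ and $u=d+\delta$, so that $\beta=s(u+\delta)$. The vector $\delta$ is nonnegative and vanishes exactly at the critical gates. Let $S_\ell=\{m:\ell\le\langle m,u\rangle<\ell+1\}$. Lemma 8, applied with $\delta$ and with $s\delta$, gives
$$
\sum_{m\in S_\ell}2^{\langle m,d\rangle}\le C2^\ell(\ell+1)^{q-1},\qquad
\sum_{m\in S_\ell}2^{-\langle m,\beta\rangle}\le C2^{-s\ell}(\ell+1)^{q-1}.\tag{7}
$$

Extend each $f_m$ from $[-\pi,\pi]^D$ periodically. Fix a real even Schwartz function $\psi$ whose Fourier transform equals $1$ near the origin and vanishes outside $[-1,1]^D$. For $m\in S_\ell$ with $\ell<L$, put $\rho_\ell=2^{(L-\ell)/(2D)}$ and
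$$
T_m(x)=\int f_m\Big(x-\frac{z}{\rho_\ell\,\omega(m)}\Big)\psi(z)\,dz .
$$
This is a trigonometric polynomial with frequencies in the box $|j_i|\le\rho_\ell\,\omega_i(m)$. Let $J$ be the union of these boxes. It does not depend on $f$. By (1) and (7),
$$
|J|\le C\sum_{\ell<L}2^{(L-\ell)/2}\,2^\ell(\ell+1)^{q-1}\le C2^LL^{q-1}.
$$

The function $\psi$ has integral $1$, and its moments of positive order vanish. Taylor's theorem and (2) therefore give $\|f_m-T_m\|_\infty\le C_r2^{-\langle m,\beta\rangle}\rho_\ell^{-r}$ for every integer $r\ge1$. Take $r\ge2D(s+1)$, and let $h$ be the sum of the $T_m$. By (7),
$$
\Big\|\sum_mf_m-h\Big\|_\infty\le C\sum_{\ell<L}2^{-s\ell}\,2^{-(s+1)(L-\ell)}L^{q-1}+C\sum_{\ell\ge L}2^{-s\ell}(\ell+1)^{q-1}\le C2^{-sL}L^{q-1}.
$$
Since $\sum_m\|f_m\|_\infty\le C$, the function $h$ is also bounded by a constant. ∎

For the width, take the largest $L$ for which the bound on $|J|$ is at most $N$. Then $2^L\ge cN(\log N)^{1-q}$, which gives the upper bound in part 3. If there is no such $L$, then $N$ is bounded by a constant and the claim follows from the boundedness of $\mathcal F$.

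For the risk, use the kernel
$$
k(x,x')=|J|^{-1}\sum_{j\in J}e^{\mathrm ij\cdot(x-x')}.
$$
It is real, has rank at most $|J|$, and satisfies $k(x,x)=1$. By Parseval's identity, $\|h\|_{\mathcal H}^2\le|J|\sum_j|h_j|^2\le C|J|$. Lemma 6 with $k_1=0$ gives
$$
R_n(\mathcal{GP}(0,k),f)\le C\big(2^{-2sL}L^{2q-2}+2^LL^{q-1}/n\big).
$$
Taking $L=\lceil\log_2n/(2s+1)\rceil$ proves the upper bound in part 1. ∎

### B.3 Lower Bounds in Theorem 3

Call $f_1,\dots,f_M\in\mathcal F$ a *$(b,\Lambda)$-family* if there are orthonormal $\phi_1,\dots,\phi_M\in L^2(\mathcal X)$ with
$$
\langle f_j,\phi_j\rangle\ge b>0,\qquad\|f_j\|_\infty\le\Lambda b\qquad\text{for all }j.
$$

**Lemma 11.** *Let $v\in V$. There are constants $c>0$ and $\Lambda\ge1$ such that, for every $\Omega\ge1$, the class $\mathcal F$ contains a $(c\,\Omega^{-\beta_v},\Lambda)$-family of size at least $2^{-D}\Omega^{d_v}$.*

*Proof.* **A tree of heaviest paths.** Let $I$ be the set of inputs with a path to $v$. For each proper ancestor $u$ of $v$, choose as its *successor* the next node on a heaviest path from $u$ to $v$. Following successors from the inputs in $I$ gives a tree $\mathcal T$ with root $v$ and leaves $I$. For a gate $u\in\mathcal T$, let $\mathrm{in}(u)$ be the set of nodes of $\mathcal T$ whose successor is $u$.

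For $u\in\mathcal T\setminus\{v\}$, put $\Omega_u=\Omega^{w(u,v)}$. A final segment of a heaviest path is itself heaviest. Hence, for $a\in\mathrm{in}(u)$,
$$
\Omega_a=\Omega_u^{\theta_u}\ \text{ if }u\ne v,\qquad\Omega_a=\Omega\ \text{ if }u=v.\tag{8}
$$

**A periodic profile.** Fix a smooth $1$-periodic function $\varphi$ that equals the identity near $0$. For $z\in\mathbb R^I$, define $Q_i(z)=z_i$ at the leaves. At the gates $u\ne v$ of $\mathcal T$, define
$$
Q_u=\sum_{a\in\mathrm{in}(u)}Q_a\ \text{ if }\beta_u\ge1,\qquad
Q_u=\varphi\Big(\sum_{a\in\mathrm{in}(u)}Q_a\Big)\ \text{ if }\beta_u<1 .
$$
Finally, let $Q=\sin(2\pi\sum_{a\in\mathrm{in}(v)}Q_a)$. This function is smooth and does not depend on $\Omega$.

Adding $1$ to $z_i$ changes each $Q_u$ by an integer, so $Q$ is $1$-periodic in every coordinate. Near the origin, $Q(z)=\sin(2\pi\sum_{i\in I}z_i)$. So the mixed derivative $(\prod_{i\in I}\partial_i)Q$ is not identically zero. It follows that $Q$ has a Fourier coefficient $\hat Q(\xi)\ne0$ at some $\xi\in\mathbb Z^I$ whose coordinates are *all* nonzero.

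**Realising its dilations.** Let $j\in\mathbb Z^I$ satisfy $1\le j_i\le\Omega_i$ for all $i\in I$. There are $\prod_i\lfloor\Omega_i\rfloor\ge2^{-D}\Omega^{d_v}$ such vectors. We show that
$$
f_j(x)=c_0\,\Omega^{-\beta_v}Q(jx_I)\in\mathcal F\tag{9}
$$
for a constant $c_0>0$ independent of $j$ and $\Omega$.

We choose small constants $\varepsilon_u>0$ in topological order. Put $\tau_a=j_a$ if $a$ is a leaf, and $\tau_a=\Omega_a/\varepsilon_a$ if $a$ is a gate. Let $\ell_u(y)=\sum_{a\in\mathrm{in}(u)}\tau_ay_a$. For the gates $u\in\mathcal T$, set
$$
g_u(y)=\begin{cases}
\varepsilon_u\,\Omega_u^{-1}\,\ell_u(y),&u\ne v,\ \beta_u\ge1,\\
\varepsilon_u\,\Omega_u^{-1}\,\varphi(\ell_u(y)),&u\ne v,\ \beta_u<1,\\
\varepsilon_v\,\Omega^{-\beta_v}\sin(2\pi\ell_v(y)),&u=v.
\end{cases}
$$
Along one path from $v$ to $o$, let each later gate $u$ multiply its predecessor by $\varepsilon_u$. Set all other gates to zero. When a linear function is placed at a Hölder gate, multiply it by a fixed smooth compactly supported cutoff equal to $1$ on $[-1,1]^{t_u}$.

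We check that these gates are admissible. In the first case $\theta_u=1$, so (8) bounds the coefficients of $g_u$ by $C\varepsilon_u$.

For the other two cases, let $\sigma$ be smooth and periodic, and suppose $T\ge1$ and $|\tau|\le CT$. Then $T^{-\beta}\sigma(\tau\cdot y)$ lies in $C^\beta(C')$. Indeed, its derivatives of order $l$ are $O(T^{l-\beta})$, and their increments are $O(T^{l-\beta}\min\{1,T|y-y'|\})$. By (8), this applies with $T=\Omega_u^{1/\beta_u}$ in the second case and with $T=\Omega$ in the third.

In every case the constant depends only on the earlier $\varepsilon_a$. So we can choose $\varepsilon_u$, independently of $j$ and $\Omega$, such that $g_u$ is admissible and $|F_u|\le1$ on $\mathcal X$. The cutoffs then have no effect. By induction, $\tau_aF_a(x)=Q_a(jx_I)$ for all $a\in\mathcal T\setminus\{v\}$. This proves (9).

**Orthogonality.** Let
$$
\phi_j(x)=\sqrt2\cos\big(2\pi(\xi j)\cdot x_I+\arg\hat Q(\xi)\big).
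$$
The coordinates of $\xi$ are nonzero and those of $j$ are positive. So the integer vectors $\xi j$ are nonzero and distinct up to sign, and the $\phi_j$ are orthonormal. The map $x_I\mapsto jx_I\bmod1$ preserves Lebesgue measure. Hence
$$
\langle f_j,\phi_j\rangle=\sqrt2\,c_0\,|\hat Q(\xi)|\,\Omega^{-\beta_v},\qquad\|f_j\|_\infty\le c_0\,\Omega^{-\beta_v}.\qquad∎
$$

**Lemma 12.** *Suppose $\mathcal F$ contains a $(b,\Lambda)$-family of size $M$. Put $\rho^2=\min\{b^2/4,\ \eta^2M/(8\Lambda^2n)\}$.*

1. *For every linear estimator, some $f\in\mathcal F$ satisfies $\mathbb P(\|\hat f-f\|_2^2\ge\rho^2/2)\ge1/48$.*
2. *If $N\le M/(4\Lambda^2)$, then $W_N(\mathcal F,L^2)\ge b/2$.*

*Proof.* Condition on the design $X$, and write $\hat f=a_0+AY$ with $A:\mathbb R^n\to L^2$ linear. The conditional risk is
$$
\|a_0+Af(X)-f\|_2^2+\eta^2\|A\|_{\rm HS}^2 .
$$
We claim that it is at least $\rho^2$ for at least a quarter of the $2M$ functions $\pm f_j$. This is immediate if $\|A\|_{\rm HS}^2\ge M/(8\Lambda^2n)$.

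Otherwise, Bessel's inequality gives $\sum_j\|A^*\phi_j\|^2<M/(8\Lambda^2n)$. So at least half of the indices satisfy $\|A^*\phi_j\|\le1/(2\Lambda\sqrt n)$. For such an index,
$$
|\langle Af_j(X),\phi_j\rangle|\le\sqrt n\,\Lambda b\,\|A^*\phi_j\|\le b/2 ,
$$
and therefore $\|Af_j(X)-f_j\|_2\ge b/2$. By the triangle inequality, $\|a_0\pm(Af_j(X)-f_j)\|_2\ge b/2$ for at least one sign. This proves the claim.

Given $X$, the error $Z=\hat f-f$ is a Gaussian vector in $L^2$. Its coordinates in an orthonormal basis satisfy $\mathbb EZ_i^4\le3(\mathbb EZ_i^2)^2$. Minkowski's inequality then gives $\mathbb E\|Z\|_2^4\le3(\mathbb E\|Z\|_2^2)^2$. By the Paley–Zygmund inequality, $\|Z\|_2^2$ is at least half its mean with probability at least $1/12$. Averaging over the $2M$ functions and over $X$ proves part 1.

For part 2, let $\pi$ be an orthogonal projection of rank at most $N$. Some $j$ has $\|\pi\phi_j\|_2^2\le N/M$. For this $j$,
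$$
\|f_j-\pi f_j\|_2\ge\langle f_j,\phi_j\rangle-|\langle f_j,\pi\phi_j\rangle|\ge b-\Lambda b\sqrt{N/M}\ge b/2.\qquad∎
$$

#### Completing the Proof of Theorem 3

Apply Lemma 11 to a critical gate $v$ with $\Omega=n^{1/(2\beta_v+d_v)}$. Both terms defining $\rho^2$ are then at least $cn^{-2s/(2s+1)}$. Since $\|\cdot\|_P\ge c\|\cdot\|_2$, Lemma 12 gives the lower bound in part 1.

A GP posterior is symmetric about its mean $\mu_n$. For any $g$, at least one of $g$ and $2\mu_n-g$ is as far from $f$ as $\mu_n$ is. So the posterior gives mass at least $1/2$ to $\{g:\|g-f\|_P\ge\|\mu_n-f\|_P\}$. Applying Lemma 12 to $\mu_n$ proves part 2.

For the lower bound in part 3, choose $\Omega$ so that $2^{-D}\Omega^{d_v}=4\Lambda^2N$. Then $b\ge cN^{-s}$. ∎

**Remark 13.** The logarithm cannot always be removed when $q>1$. Take $f=h(g_1(x_1),g_2(x_2))$, with $g_1,g_2$ of smoothness $\alpha$ and $h$ of finite smoothness greater than $2\max\{\alpha,1\}$. Then $s=\alpha$ and $q=2$. Let $g_i=cj_i^{-\alpha}\cos(2\pi j_ix_i)$, and let $h$ be a small multiple of $y_1y_2$ times a cutoff. This shows that $\mathcal F$ contains
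$$
cT^{-\alpha}\cos(2\pi j_1x_1)\cos(2\pi j_2x_2)
$$
for all positive integers with $j_1j_2\le T$. These are at least $cT\log T$ orthogonal functions. Lemma 12 with $T^{2\alpha+1}=n/\log n$ gives $R_n^{\rm lin}\ge c(\log n/n)^{2s/(2s+1)}$.

### B.4 Rates for the Product Matérn Kernel

We prove Theorem 4 by bounding the terms in Lemma 6. The constants below are uniform for $\nu$ in a compact subset of $(0,\infty)$. Put $L=\lceil\log_2n/(2\nu+1)\rceil$ and $\bar s=\nu\wedge s$.

**Approximation.** We use the Fourier description of the Hilbert space of a stationary kernel (Wendland, 2005, Chapter 10). For $g\in C_c^\infty(\mathbb R^D)$, the restriction of $g$ to $\mathcal X$ satisfies
$$
\|g\|_{\mathcal H}^2\le C\int|\hat g(\xi)|^2\prod_i(1+\xi_i^2)^{\nu+1/2}\,d\xi .
$$
Fix an integer $r\ge\nu+1/2$. For $\omega_i\ge1$, we have $(1+\xi_i^2)^{\nu+1/2}\le\omega_i^{2\nu+1}(1+\xi_i^2/\omega_i^2)^r$. By Plancherel's identity, (1) and (2),
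$$
\|f_m\|_{\mathcal H}^2\le C\prod_i\omega_i(m)^{2\nu+1}\sum_{a\in\{0,\dots,r\}^D}\frac{\|\partial^af_m\|_{L^2(\mathbb R^D)}^2}{\omega(m)^{2a}}
\le C\,2^{(2\nu+1)\langle m,d\rangle-2\langle m,\beta\rangle}.
$$
Lemma 8 with $u=d$ and $\delta=\beta-sd$ gives
$$
\sum_{m:\ \ell\le\langle m,d\rangle<\ell+1}2^{-\langle m,\beta\rangle}\le C2^{-s\ell}(\ell+1)^{q-1}.
$$
Let $h=\sum_{\langle m,d\rangle<L}f_m$. Summing over $\ell\ge L$ and over $\ell<L$ respectively, we obtain
$$
\|f-h\|_\infty\le C2^{-sL}L^{q-1},\qquad\|h\|_{\mathcal H}\le C2^{(\nu+1/2-\bar s)L}L^{q-1}.
$$
Since $2^{(2\nu+1)L}\le Cn$, it follows that
$$
\|f-h\|_\infty^2+\|h\|_{\mathcal H}^2/n\le C2^{-2\bar sL}L^{2q-2}.\tag{10}
$$

**Posterior variance.** For $\xi\in\mathbb R^D$, write $[\xi]=\prod_i(1+|\xi_i|)$. We claim that on $\mathcal X$,
$$
k_\nu(x,x')\preceq C\sum_{j\in\mathbb Z^D}[j]^{-2\nu-1}e^{\mathrm ij\cdot(x-x')}.\tag{11}
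$$
Expand $\chi(x)e^{\mathrm i\xi\cdot x}=\sum_jc_j(\xi)e^{\mathrm ij\cdot x}$ on $[-\pi,\pi]^D$. As $\chi$ is smooth and compactly supported, $|c_j(\xi)|\le C[j-\xi]^{-2\nu-3}$.

Take finitely many points $z_p\in\mathcal X$ and real weights $\alpha_p$, and put $S(\xi)=\sum_p\alpha_pe^{\mathrm i\xi\cdot z_p}$. Then $S(\xi)=\sum_jc_j(\xi)S(j)$. By the Cauchy–Schwarz inequality,
$$
|S(\xi)|^2\le C\sum_j[j-\xi]^{-2\nu-3}|S(j)|^2 .
$$
Using $[j]\le[\xi]\,[j-\xi]$, we get
$$
\sum_{p,p'}\alpha_p\alpha_{p'}k_\nu(z_p,z_{p'})\le C\int[\xi]^{-2\nu-1}|S(\xi)|^2\,d\xi\le C\sum_j[j]^{-2\nu-1}|S(j)|^2 .
$$
This proves (11).

By induction on $D$, the number of $j\in\mathbb Z^D$ with $[j]\le T$ is at most $CT(\log2T)^{D-1}$ for $T\ge1$. Split the right side of (11) into the terms with $[j]\le2^L$ and the rest, and sum the rest over dyadic ranges of $[j]$. This gives kernels $k_0,k_1$ as in Lemma 6, with
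$$
N\le C2^LL^{D-1},\qquad\tau\le C2^{-2\nu L}L^{D-1}.
$$
Together with (10), Lemma 6 proves the first claim of Theorem 4.

**Adaptation.** For large $n$, every $f\in\mathcal F$ is bounded by $\log n$, so clipping does not increase the error. The grid also contains some $\nu\in[s-1/\log n,\,s]$ with $\nu\ge s/2$. For this value,
$$
n^{-2\nu/(2\nu+1)}\le e^2\,n^{-2s/(2s+1)}.
$$
Condition on the first half of the data, and apply Lemma 7 to the second half. The risk of Prod-GP is at most twice that of this candidate, plus $C\log^2n\,\log\log n/n$. The last term is of lower order. The finitely many smaller values of $n$ are absorbed in $C$, because the output is clipped. ∎

### B.5 Proof of Corollary 5

Suppose a critical gate $v$ has only inputs as parents, or that we are in the setting of part 2 and $d_v=t_v$. In either case, each parent of $v$ is an input or the end of a chain that starts at its own input. Let the gates on these chains, and on one path from $v$ to $o$, pass on a small fixed multiple of their argument, as in Lemma 11.

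Varying $g_v$ shows that $\mathcal F$ contains a ball $C^{\beta_v}(c)$ of functions of $d_v$ coordinates. The minimax risk on such a ball is at least $cn^{-2\beta_v/(2\beta_v+d_v)}=cn^{-2s/(2s+1)}$ (Stone, 1982). With Theorem 3, this proves part 1 and the sufficiency in part 2.

For necessity in part 2, note that distinct parents of a gate depend on disjoint nonempty sets of inputs. So $d_v\ge t_v$ for all $v$. If the inequality is strict at every critical gate, then
$$
s^*:=\min_{v\in V}\beta_v/t_v>s .
$$

All gates are Lipschitz, and all node values lie in a fixed bounded interval. So replacing each gate by an admissible one within $\varepsilon$ on the corresponding cube changes $f$ by at most $C\varepsilon$. On that cube, the ball $C^{\beta_v}(B)$ has a uniform $\varepsilon$-net of log-cardinality at most $C\varepsilon^{-t_v/\beta_v}$ (Kolmogorov & Tikhomirov, 1959). For an affine gate, the log-cardinality is $O(\log(2/\varepsilon))$.

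Hence $\mathcal F$ has a uniform $\varepsilon$-net of log-cardinality at most $C\varepsilon^{-1/s^*}$ for $\varepsilon\le1$. Apply Lemma 7 to this net with $\varepsilon=n^{-s^*/(2s^*+1)}$. The resulting estimator has risk at most $Cn^{-2s^*/(2s^*+1)}$. This is smaller than the lower bound of Theorem 3 by a power of $n$. ∎
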